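# A Short Proof of the Flow–Manhattan Comparison for Steiner Tree Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoàng and Koch compared two linear relaxations of the Steiner tree packing problem in grid graphs. Their theorem maps solutions of the strengthened multicommodity flow relaxation on two aligned layers to solutions of the one-layer Manhattan relaxation. It rests on their convention that each arc variable equals the largest flow of its net on that arc. We give a shorter proof, in which every Manhattan inequality away from the roots follows from a single summation over the nets. The proof also avoids a step of the original argument that is not valid for fractional solutions. The convention is needed only at roots with two neighbors in their own layer, and an example shows that it cannot be dropped there.

## 1 Introduction

The Steiner tree packing problem (STPP) is the following task:

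> *In a weighted graph with pairwise disjoint, non-empty terminal sets $T_1,\dots,T_N$, called* nets*, connect each net by a tree so that the trees are disjoint and their total weight is minimum.*

In wire routing the graph is a grid, and the meaning of "disjoint" depends on the technology. Two models concern us.

**Manhattan one-layer model:** The trees are edge disjoint in a planar grid. Two of them may cross at a node, but they may not both bend there.

**Node disjoint two-aligned-layer model:** Horizontal and vertical edges lie in separate layers, which are joined by *vias*. No two trees share a node.

Relaxations of the STPP are ranked in [1], and [2, 3] compare directed and undirected formulations for a single net. The Manhattan formulation below is that of Grötschel, Martin, and Weismantel [4]. Hoàng and Koch [5], building on [6], apply the flow formulation of Wong [8] to the layered model. Their Theorem 1 states that its strengthened relaxation projects into the Manhattan relaxation.

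Their proof is the only one we know. It first reduces the Manhattan inequalities to inequalities for two nets. It then treats non-terminals, roots, and the other terminals separately. The first case uses the degree bound of the layered grid and adds three inequalities in eight arc variables. The initial reduction is valid for integral points, but not for fractional ones (Appendix A).

We observe instead that each net occurs exactly once in a Manhattan inequality, so its term can be charged to its own share of one node capacity. This removes the reduction to two nets, the degree bound, the calculation with individual arcs, and the case of non-root terminals. Using the in-degree of a net as a node variable is a known idea from the single-net theory [3]. The arguments for the cut inequalities and for the roots are essentially those of [5], and we give them in full.

## 2 Integer programming models

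We state only the LP relaxations. Let $G=(V,E)$ be a planar grid graph, possibly with holes or pendant edges, and let $\mathcal N=\{1,\dots,N\}$. For a vector $z$ and an index set $F$ we write $z(F)=\sum_{a\in F}z_a$.

### 2.1 Undirected partitioning formulation

Let $\delta(W)$ be the set of edges with exactly one end in $W\subseteq V$. Two distinct edges are *consecutive* if they share a node and are both horizontal or both vertical. The variable $x^n_e$ measures the use of edge $e$ by net $n$:

$$x^n(\delta(W))\ge 1\qquad\text{for all } n\in\mathcal N,\ W\subset V \text{ with } \emptyset\ne W\cap T_n\ne T_n, \tag{1}$$

$$\sum_{n\in\mathcal N}x^n_e\le 1\qquad\text{for all } e\in E, \tag{2}$$

$$0\le x^n_e\le 1\qquad\text{for all } n\in\mathcal N,\ e\in E. \tag{3}$$

For all consecutive edges $e,f$ and every partition of $\mathcal N$ into $N_1$ and $N_2$, we also impose the *Manhattan inequality*

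$$\sum_{n\in N_1}x^n_e+\sum_{n\in N_2}x^n_f\le 1. \tag{4}$$

### 2.2 Multicommodity flow formulation

Take two copies of $V$, the *layers*. Put the horizontal edges into the first layer and the vertical edges into the second, and join the two copies of each node by a via. Replacing all edges and vias by pairs of opposite arcs gives a digraph $D=(V',A)$. We identify each edge of $G$ with its unique copy. Each terminal is placed on one of its two copies, arbitrarily, and is identified with that copy.

Choose a root $r_n\in T_n$ for every net. Let $R$ be the set of roots and $T$ the set of all terminals, and put $\sigma(t)=n$ for $t\in T_n$. The sets of arcs entering and leaving $j$ are $\delta^-_j$ and $\delta^+_j$. There is an arc vector $\bar x^n$ for each net and a flow $y^t$ for each $t\in T\setminus R$:

$$y^t(\delta^-_j)-y^t(\delta^+_j)=\begin{cases}1&\text{if } j=t\\ -1&\text{if } j=r_{\sigma(t)}\\ 0&\text{otherwise}\end{cases}\qquad\text{for all } j\in V',\ t\in T\setminus R, \tag{5}$$

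$$0\le y^t_a\le \bar x^{\sigma(t)}_a\qquad\text{for all } a\in A,\ t\in T\setminus R, \tag{6}$$

$$\sum_{n\in\mathcal N}(\bar x^n_{ij}+\bar x^n_{ji})\le 1\qquad\text{for all } (i,j)\in A, \tag{7}$$

$$0\le\bar x^n_a\le 1\qquad\text{for all } n\in\mathcal N,\ a\in A, \tag{8}$$

$$\sum_{n\in\mathcal N}\bar x^n(\delta^-_j)\le\begin{cases}0&\text{if } j\in R\\ 1&\text{otherwise}\end{cases}\qquad\text{for all } j\in V'. \tag{9}$$

The theorem of Hoàng and Koch assumes in addition their inequality (14), which reads

$$\bar x^n_{jk}+\bar x^n_{kj}\le \bar x^n(\delta^-_j)\qquad\text{for all } n\in\mathcal N,\ (j,k)\in A \text{ with } j\notin R. \tag{10}$$

They also work with the convention

$$\bar x^n_a=\max_{t\in T_n\setminus R}y^t_a\qquad\text{for all } n\in\mathcal N \tag{11}$$

on every arc $a$, where we take an empty maximum to be zero. This is the equality case of their (12). It is introduced before their theorem, on the grounds that costs are positive. It is not repeated in the statement, but both terminal cases of their proof use it. If it is omitted altogether, the statement is false (Appendix A).

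We need only part of this convention. Call a root *inner* if it has two neighbors in its own layer.

### 2.3 Comparison of formulations

**Theorem 1** *Let $(\bar x,y)$ satisfy (5)–(10), and let (11) hold on the arcs leaving inner roots, if there are any. Then*
$$x^n_{ij}=\bar x^n_{ij}+\bar x^n_{ji}\qquad (ij\in E,\ n\in\mathcal N)$$
*satisfies (1)–(4).*

*Proof:* Inequalities (2) and (3) follow at once from (7) and (8).

In (1) we may assume $r_n\notin W$, by complementing $W$. Pick $t\in T_n\cap W$ and sum (5) over both copies of $W$. This shows that at least one unit of $y^t$ enters that node set. No via enters it, so (6) gives (1).

The edges $e,f$ in (4) lie in one layer and meet in a node $j$ of $D$. If $j\notin R$, then (10) bounds both $x^n_e$ and $x^n_f$ by $\bar x^n(\delta^-_j)$. Hence, by (9),

$$\sum_{n\in N_1}x^n_e+\sum_{n\in N_2}x^n_f\ \le\ \sum_{n\in\mathcal N}\bar x^n(\delta^-_j)\ \le\ 1 .$$

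If $j=r_m$, then $j$ is an inner root. All variables on arcs entering $j$ vanish by (9) and (6). By (5), no flow of a net $n\ne m$ leaves $j$, so (11) gives $x^n_e=x^n_f=0$ for these nets. The left side of (4) is therefore $x^m_e$ or $x^m_f$, which is at most one. □

This proves Theorem 1 of [5] for any number of nets, any grid shape, and any position of the terminals. In a switchbox whose terminals lie in the layer perpendicular to their side, there are no inner roots. In that case neither (11) nor the last paragraph of the proof is needed.

The rest of this section shows that neither (10) nor (11) has to be assumed when comparing optimal values. The tool is cancellation of opposite flows, which is standard for a single net (cf. [3, 7]).

**Proposition 1** *For every solution $(\bar x,y)$ of (5)–(9) there is a solution $(\hat x,\hat y)\le(\bar x,y)$ of (5)–(10) that satisfies (11) on all arcs.*

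*Proof:* Put $\hat y^t_{ij}=\max\{y^t_{ij}-y^t_{ji},0\}$ and define $\hat x$ from $\hat y$ by (11). Net flows are unchanged and no variable increases, so (5)–(9) hold.

Let $(j,k)\in A$ with $j\notin R$. If $\hat x^n_{jk}=0$, then (10) is trivial. Otherwise choose $t\in T_n\setminus R$ with $\hat y^t_{jk}=\hat x^n_{jk}>0$, so that $\hat y^t_{kj}=0$. By (5) and (6),

$$\hat x^n_{jk}\le \hat y^t(\delta^+_j)\le\hat y^t(\delta^-_j)\le\hat x^n(\delta^-_j)-\hat x^n_{kj},$$

which is (10). □

If all arc costs are positive and $(\bar x,y)$ is optimal for (5)–(9), then $\hat x=\bar x$. Since $\hat y^t\le y^t\le\bar x^{\sigma(t)}$, the solution $(\bar x,y)$ itself satisfies (10) and (11), and Theorem 1 applies to it.

We also recover Corollary 1 of [5]. Strictness comes from the usual cycle example for directed and undirected relaxations.

**Corollary 1** *Give the edges of $G$ non-negative costs, let both arcs of an edge inherit its cost, and give the vias non-negative costs. Then the minimum cost over (5)–(9) is at least the minimum cost over (1)–(4). The inequality can be strict even if vias are free.*

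*Proof:* Proposition 1 and Theorem 1 turn any solution of (5)–(9) into a solution of (1)–(4) of no larger cost.

For strictness, let $G$ be a single square with unit edge costs, and let one net consist of all four nodes. The point $x\equiv\frac12$ satisfies (1)–(4) and has cost 2. In $D$, for each of the three non-root terminals, the arcs entering its pair of copies have total $\bar x$-value at least one. These three arc sets are disjoint and contain no vias, so the cost is at least 3. □

## 3 Conclusion and outlook

Away from the roots, a Manhattan inequality is the sum of one node capacity constraint and one inequality (10) for each net. The same sum gives more. At any non-root node of any bidirected graph, each net $n$ may select its own incident edge $e_n$, and (9) and (10) still imply $\sum_n x^n_{e_n}\le1$. These inequalities therefore cannot strengthen the flow relaxation with (10), on crossed layers or on any number of layers.

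## A Two examples

**The convention cannot be dropped at inner roots.** Let $p,q,u,v,w$ be five successive nodes in a row of the horizontal layer. Take $T_1=\{p,q\}$ with $r_1=q$, and $T_2=\{v,w\}$ with $r_2=w$. Set

$$\bar x^1_{qp}=y^p_{qp}=1,\qquad \bar x^2_{wv}=y^v_{wv}=1,\qquad \bar x^2_{qu}=1,$$

and let all other variables be zero. The three arcs in use start at roots and end at distinct non-roots, and (5)–(10) hold. However, $x^1_{pq}+x^2_{qu}=2$, which violates (4). The only failure of (11) is on the arc $(q,u)$, which leaves the inner root $q$.

**Pairs of nets do not suffice.** The proof in [5] deduces (4) from (2) and the inequalities $x^n_e+x^m_f\le1$ for $n\ne m$. Take three nets and consecutive edges $e,f$. Set $x^1_e=x^2_e=x^3_f=\frac12$, and let the other variables on these two edges be zero. Then (2) and all the inequalities for pairs hold on $e$ and $f$. For $N_1=\{1,2\}$ and $N_2=\{3\}$, however, the left side of (4) equals $\frac32$.
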